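\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{\LARGE \bf Size-Independent Limits on the Identification and
Synchronization of Discrete-Time Signed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far a discrete-time network must move from synchrony when its cooperative and antagonistic interactions are unknown. Every agent is measured and actuated, starts at rest, and is subject to a disturbance bounded by one. The interactions form a repelling Laplacian with weights of magnitude at most $W\ge1$ on a known undirected candidate graph of degeneracy $\kappa$ and maximum degree $\Delta$. We prove that the logarithm of the smallest peak disagreement that a deterministic controller can guarantee equals $\kappa\log(2W)$, up to factors polylogarithmic in $\Delta$. On every $\Delta$-regular graph, it has the exact order $\Delta\log(2W\Delta)$. No constant depends on the number of agents. The lower bounds hold for centralized controllers, whether or not they identify the network. The upper bounds are achieved by a protocol that both identifies and synchronizes it, up to errors proportional to the disturbance.
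\end{abstract}

\section{INTRODUCTION}
Networks of robots, sensors and social agents often have to reach agreement before their interactions are known. When antagonism is possible, the interactions can be described by a \textit{repelling} signed Laplacian \cite{shi}, which may make the network unstable. The controller then has to learn the topology while the disagreement grows. Since such networks are typically large, it is important to know whether this transient depends on the number of agents.

Adaptive methods identify the topology by exciting the network \cite{zhu,restrepo}. Sekercioglu, Wang, Fontan and Dimarogonas \cite{source} extend the edge-based version of this approach to signed graphs, and the directed case is treated in \cite{razaq}. The design in \cite{source} is in continuous time. For weights of magnitude at most one, it dominates the antagonistic interactions by a gain larger than the number of agents. Larger weights and discrete-time dynamics are left open there.

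In discrete time, a high gain is itself destabilizing, and a large transient may be unavoidable. For a scalar system with an unknown pole in $[-W,W]$, Ho \cite{ho} shows that the optimal worst-case peak is $1+W$, and leaves higher dimensions open. For dense systems, Chen and Hazan \cite{chenhazan} prove a lower bound that is exponential in the dimension. For networks, Yu, Ho and Wierman \cite{yu} give a distributed controller with an input-to-state stability guarantee. Static identification has also been studied. The number of measurements that determine a Laplacian is related to graph rigidity in \cite{rin1,rin2}, and Musco and Ramesh \cite{musco} show that degeneracy nearly characterizes the number of matrix--vector products needed to learn a matrix with a given sparsity pattern. We are not aware of a published lower bound on the transient that reflects the density of a general graph and is uniform in its size.

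We give such a bound, together with a protocol that nearly matches it on the logarithmic scale. We consider fully measured and actuated agents that start at rest, with disturbances bounded by one and signed weights bounded by $W\ge1$ on a known undirected candidate graph. Let $\Gamma$ be the smallest peak disagreement that a deterministic controller can guarantee. Theorem~\ref{th:main} shows that $\log\Gamma$ equals $\kappa\log(2W)$ up to factors polylogarithmic in the maximum degree $\Delta$, where $\kappa$ is the degeneracy. For every $\Delta$-regular graph it gives
\[
(cW\sqrt\Delta)^{\lceil\Delta/4\rceil}\le\Gamma\le(CW\Delta^7)^{\Delta}
\]
with absolute constants. In particular, the prior information of \cite{source}, namely a complete candidate graph on $N$ nodes and $W=1$, yields $\Gamma=N^{\Theta(N)}$.

The lower bound cannot be obtained by looking at a small part of the network. For $W=1$, the theorem gives a peak at most quasi-polynomial in $\Delta$ on every tree. It gives $\Delta^{\Theta(\Delta)}$ on every regular graph, including those in which all balls of a large radius are trees.

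We draw on several known ideas. Proposition~\ref{p:vol} is a quantitative form of a lemma of Flanders \cite{flanders}, obtained from the maximal-volume principle \cite{maxvol}. The proof of Proposition~\ref{p:low} uses the method of conditional probabilities \cite{alon}, and an exchange of variables modeled on the symmetry of the analytic rank of a tensor \cite{lovett}. The protocol uses geometrically growing inputs, as in \cite{chenhazan}, and masked random patterns, as in \cite{musco}. Its masks come from a variant of the layering of \cite{barenboim} in which edges cross only $O(\log\Delta)$ layers. This is what removes the dependence on size from the upper bound.

\textit{Notation:} We write $|\cdot|$ for the Euclidean and spectral norms, $|\cdot|_\infty$ for the maximum norm, and $A^+$ for the pseudoinverse of $A$. The orthogonal projector onto $\mathbf 1^\perp\subset\R^N$ is $\Pi$. The letter $g$ denotes a standard Gaussian vector of the appropriate dimension, and $\gamma$ denotes its law. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Graphs are finite, simple and undirected, with at least one edge, and $j\sim i$ means that $j$ is a neighbor of $i$. The \textit{degeneracy} $\kappa$ is the largest minimum degree of a subgraph. By repeatedly removing a node of smallest degree, one can orient the edges so that all out-degrees are at most $\kappa$. Hence any $n$ nodes span at most $\kappa n$ edges. Trees have $\kappa=1$, and $\Delta$-regular graphs have $\kappa=\Delta$.

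\section{Preliminaries on Gaussian Measures and Polynomials}
We first collect the standard tools used below. The first one follows by completing the square.

\begin{lemma}\label{l:gauss}
For every matrix $K$ and vector $y$,
\[
\Ex\exp\big(-\tfrac12|Kg+y|^2\big)\le\det(I+K^\top K)^{-1/2}.
\]
\end{lemma}

\begin{lemma}(\cite{prekopa})\label{l:prekopa}
If $\mathcal C\subset\R^a\times\R^b$ is closed and convex, then $\xi\mapsto\Pb\big((\xi,g)\in\mathcal C\big)$ is log-concave.
\end{lemma}

This function is also upper semicontinuous, by Fatou's lemma. Its superlevel sets are therefore closed and convex.

\begin{lemma}(Bernstein's lemma \cite{ransford})\label{l:bern}
Let $v:\mathbb C\to\mathbb C^n$ be a polynomial of degree at most $r$ with $|v|\le1$ on $[0,1]$. Then $|v(s)|\le\exp(2r\sqrt{|s|})$ for all $s\in\mathbb C$.
\end{lemma}

The usual scalar statement bounds $|v(s)|$ by $\max_\pm|z\pm\sqrt{z^2-1}|^r$, where $z=1-2s$. The form above follows by applying it to linear functionals of $v$, since $|z|+|z^2-1|^{1/2}\le(\sqrt{|s|}+\sqrt{1+|s|})^2\le\exp(2\sqrt{|s|})$.

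\begin{lemma}(Lov\'asz local lemma \cite{alon})\label{l:lll}
Consider finitely many events of probability at most $p$, each mutually independent of all the others except at most $d$. If $ep(d+1)\le1$, then with positive probability none of them occurs.
\end{lemma}

We also use two facts about matrices. For positive semidefinite $A$ and $B$,
\begin{equation}\label{subadd}
\det(I+A+B)\le\det(I+A)\det(I+B).
\end{equation}
The product $\pi_n(A)$ of the $n$ largest singular values of a matrix $A$ is the norm of its $n$-th exterior power, and
\begin{equation}\label{pin}
\begin{aligned}
\pi_n(AB)&\le\pi_n(A)\pi_n(B),\\
\pi_n(A)&\le\det(I+A^\top A)^{1/2}.
\end{aligned}
\end{equation}

\section{Model and Problem Formulation}
Let $\G$ be a known \textit{candidate graph} with $N$ nodes, $M$ edges, maximum degree $\Delta$ and degeneracy $\kappa$. The agents evolve according to
\begin{multline}\label{agents}
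x_i(t+1)=f_i(x_i(t))-\sum_{j\sim i}w_{ij}\big(x_i(t)-x_j(t)\big)\\
+u_i(t)+\eta_i(t),
\end{multline}
where $x_i\in\R$, $f_i$ is known, $u_i$ is the input and $\eta_i$ is a disturbance. The weight $w_{ij}=w_{ji}$ is unknown. It is positive for cooperation, negative for antagonism, and zero if the interaction is absent. Thus the true signed topology is an unknown subgraph of $\G$. In \cite{source}, $\G$ is complete.

Since the input can cancel $f_i$, we set $f_i=0$. Let $E\in\R^{N\times M}$ be an oriented incidence matrix of $\G$. We define the repelling Laplacian and the edge-based regressor by
\[
L(w):=E\diag(w)E^\top,\qquad Y(x):=E\diag(E^\top x).
\]
They satisfy $L(w)x=Y(x)w$, $\Pi Y(x)=Y(x)$, and
\begin{equation}\label{rowbound}
|L(w)x|_\infty\le2\Delta|w|_\infty|x|_\infty.
\end{equation}
The network becomes
\begin{equation}\label{sys}
x(t+1)=-L(w)x(t)+u(t)+\eta(t).
\end{equation}

\begin{ass}\label{a:1}
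The initial state is $x(0)=0$, the weights satisfy $|w|_\infty\le W$ for a known $W\ge1$, and $|\eta(t)|_\infty\le1$ for all $t$.
\end{ass}

Such pairs $(w,\eta)$ are called \textit{admissible}. A \textit{controller} is any sequence of maps $(x(0),\dots,x(t))\mapsto u(t)$. It is deterministic, but may be centralized, discontinuous and of arbitrary complexity. The problem is to determine
\[
\Gamma(\G,W):=\inf\ \sup_{w,\eta}\ \sup_{t}\ \max_{i,j}|x_i(t)-x_j(t)|,
\]
where the infimum is over all controllers and $(w,\eta)$ ranges over the admissible pairs.

The value $\Gamma$ does not increase when $\G$ is replaced by a subgraph. Indeed, if the other weights and disturbances are zero, a controller for the subgraph can simulate the remaining agents. Moreover,
\begin{equation}\label{trivial}
\Gamma(\G,W)\ge4W.
\end{equation}
To see this, keep one edge $ij$. The disturbance can make $|x_i(1)-x_j(1)|\ge2$, and then one of the weights $\pm W$ gives $|x_i(2)-x_j(2)|\ge4W$.

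\section{Main Results}
We first select states at which the regressor is as large as possible (Proposition~\ref{p:vol}), and use them to bound the peak of every controller from below (Proposition~\ref{p:low}). We then present the protocol (Proposition~\ref{p:prot}) and construct its excitation (Proposition~\ref{p:pat}). These results are combined in Theorem~\ref{th:main}. Finally, we show that excitation triggered by local errors cannot give size-independent bounds when $W>1$ (Proposition~\ref{p:quiet}).

\begin{proposition}\label{p:vol}
Let $T$ be an affine map with values in $\R^{N\times M}$, and let $\X$ be a nonempty convex set such that $T(\X)$ is compact. There is $\xi^*\in\X$ with the following property. Let $T_*:=T(\xi^*)$, let $Q$ be the orthogonal projector onto $\ker T_*$, and let $R(\xi):=T_*^+T(\xi)Q$. Then, for all $\xi\in\X$ and $\nu>0$,
\begin{align}
T(\xi)Q&=T_*R(\xi),\label{range}\\
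\log\det\big(I+\nu^4R(\xi)^\top R(\xi)\big)&\le4\nu N.\label{tame}
\end{align}
\end{proposition}

\begin{proof}
Let $r\le N$ be the largest rank of $T$ on $\X$. We may assume $r\ge1$. Choose $\xi^*$ to maximize the Euclidean norm of the vector of all $r\times r$ minors of $T$. This norm is invariant under orthogonal changes of bases. Fix $\xi\in\X$. In bases of singular vectors of $T_*$,
\[
T\big(\xi^*+s(\xi-\xi^*)\big)=
\begin{bmatrix}\Sigma+sA_{11}&sA_{12}\\ sA_{21}&sA_{22}\end{bmatrix},
\]
where $\Sigma$ is $r\times r$, diagonal and positive. All minors of order $r+1$ vanish for $s\in[0,1]$. The minors that contain the upper left block have linear terms $s\det\Sigma\,[A_{22}]_{ab}$. Hence $A_{22}=0$. This proves \eqref{range}, and the only nonzero block of $R(\xi)$ is $\Sigma^{-1}A_{12}$.

Let $v(s)$ be the vector of $r\times r$ minors of $[\,\Sigma+sA_{11}\ \ sA_{12}\,]$. By the choice of $\xi^*$, $|v|\le\det\Sigma$ on $[0,1]$. Lemma~\ref{l:bern} gives $|v(s)|\le e^{2r\nu}\det\Sigma$ on the complex circle $|s|=\nu^2$. On that circle, the minors of $[\,\Sigma+sA_{11}\ \ \nu^2A_{12}\,]$ have the same moduli as the entries of $v(s)$. They are polynomials in $s$, so the maximum principle gives the same bound for their norm at $s=0$. By the Cauchy--Binet formula,
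\[
\det\big(\Sigma^2+\nu^4A_{12}A_{12}^\top\big)\le e^{4r\nu}(\det\Sigma)^2,
\]
which implies \eqref{tame}.
\end{proof}

Each step of \eqref{sys} reveals at most $N$ linear equations on $w$. Some weights therefore remain unknown for about $M/N$ steps. This alone does not force growth, since the controller might learn exactly the part of the Laplacian that acts on the current state. The next result shows that it cannot always do so.

\begin{proposition}\label{p:low}
Consider a graph with $N$ nodes, $M$ edges and degrees at most $\Delta$. Let $k\ge1$ be an integer with $(k-1)N<M\le2kN$, and let
\[
\alpha:=\frac{M-(k-1)N}{N\Delta}.
\]
Suppose that $\rho>0$ and that a controller guarantees $|\Pi x(k+1)|\le\rho\sqrt N$ for all admissible pairs with $\eta(t)=0$ for $t\ge1$. Then
\[
\rho\ge\big(c\,\alpha^{11}W\sqrt\Delta\big)^k.
\]
\end{proposition}

\begin{proof}
Since $M\le N\Delta/2$, we have $\alpha\le1/2$ and $k\le\Delta$. Set
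\[
\nu:=\alpha^2/384,\qquad\sigma:=W\sqrt\nu.
\]

\textit{Step 1: Consistent histories.} We reveal $\eta(0)$ and $w$ gradually, through vectors $\xi_0\in\R^N$ and $\xi_1,\xi_2,\ldots\in\R^M$. Given $x(1),\dots,x(t)$, let $P_t$ be the orthogonal projector onto
\[
S_t:=\{\omega\in\R^M: L(\omega)x(s)=0,\ 1\le s\le t\},
\]
with $P_0=I$. Note that $\dim S_t\ge M-tN$. Put $\eta(0):=\sqrt\nu\,\xi_0$, $w^0:=0$, $B_0:=\sqrt\nu I$ and $z(0):=u(0)$. For $t\ge1$, put
\begin{align*}
w^t&:=w^{t-1}-\sigma(P_{t-1}-P_t)\xi_t,\\
B_t&:=\sigma Y(x(t))P_{t-1},\\
z(t)&:=u(t)-L(w^{t-1})x(t).
\end{align*}
Here $u(t)$ is the response of the controller to the history, and the history is continued by
\begin{equation}\label{history}
x(t+1):=z(t)+B_t\xi_t,\qquad t\ge0.
\end{equation}
The quantities $z(t)$, $B_t$ and $P_t$ depend only on $\xi_0,\dots,\xi_{t-1}$.

If $w\in w^t+S_t$ and $1\le s\le t$, then $w-w^s\in S_s$ and $Y(x(s))P_s=0$. Hence $L(w)x(s)=L(w^{s-1})x(s)-B_s\xi_s$. Every $w\in w^t+S_t$ thus produces the history \eqref{history} up to time $t+1$.

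\textit{Step 2: Admissibility.} Define
\[
\Psi_t:=\mathbf 1_{\{|\eta(0)|_\infty\le1\}}\,
\Pb\big(|w^t+\sigma P_tg|_\infty\le W\big),
\]
viewed as a function of $\xi_t$ with the earlier choices fixed. Let $\Psi_{-1}$ be the mean of $\Psi_0$ under $\gamma$. Chebyshev's inequality, $1-\nu\ge e^{-2\nu}$ and $M+N\le3kN$ give
\[
\Psi_{-1}\ge(1-\nu)^{M+N}\ge e^{-6\nu kN}.
\]
For every $t\ge0$, the mean of $\Psi_t$ under $\gamma$ is $\Psi_{t-1}$. For $t\ge1$ this holds because $P_{t-1}-P_t$ and $P_t$ are mutually orthogonal projectors with sum $P_{t-1}$.

If $\Psi_{t-1}>0$, there is $\lambda_t\ge1-\nu$ such that
\[
\X_t:=\{\xi_t:\Psi_t\ge\lambda_t\Psi_{t-1}\}
\quad\text{satisfies}\quad
\gamma(\X_t)\ge\frac{\nu}{2\lambda_t^2}.
\]
Otherwise, integrating the tail of $\Psi_t/\Psi_{t-1}$ would give a mean smaller than $1-\nu+\nu/(2-2\nu)\le1$.

By Lemma~\ref{l:prekopa}, $\X_t$ is closed and convex. Moreover, $B_t\X_t$ is compact. For $t=0$, $\X_0$ is a cube. For $t\ge1$, both $\Psi_t$ and $B_t\xi_t$ depend only on $(P_{t-1}-P_t)\xi_t$, which is bounded on $\{\Psi_t>0\}$.

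We will choose $\xi_t\in\X_t$ successively for $0\le t\le k-2$, and leave $\xi_{k-1}\in\X_{k-1}$ free. Then $1\ge\Psi_{k-1}\ge\Psi_{-1}\prod_{t<k}\lambda_t$ on $\X_{k-1}$, so that
\begin{align}
\Psi_{k-1}&\ge e^{-8\nu kN}\quad\text{on }\X_{k-1},\label{psi}\\
\prod_{t=0}^{k-1}\gamma(\X_t)&\ge(\nu/2)^ke^{-12\nu kN}.\label{meas}
\end{align}

\textit{Step 3: A factorization.} For $1\le t\le k$, let
\[
T_t(\xi):=\sigma Y\big(z(t-1)+B_{t-1}\xi\big)P_{t-1}.
\]
This is the value of $B_t$ when $\xi_{t-1}=\xi$. For $t<k$, we choose $\xi_{t-1}$ by applying Proposition~\ref{p:vol} to $T_t$ and $\X_{t-1}$, and we call the resulting affine map $R_t$. For $t=k$, we put $R_k:=T_k/\rho$.

Fix $\xi_{k-1}=\xi\in\X_{k-1}$, which determines $x(k)$ and $u(k)$. The weights $w=w^{k-1}+\sigma P_{k-1}g$ give $\Pi x(k+1)=\rho\,(y-R_k(\xi)g)$, where $y$ does not depend on $g$. They are admissible with probability $\Psi_{k-1}$, and then $|y-R_k(\xi)g|^2\le N$. By Lemma~\ref{l:gauss},
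\[
\Psi_{k-1}e^{-\nu^4N/2}\le
\det\big(I+\nu^4R_k(\xi)^\top R_k(\xi)\big)^{-1/2}.
\]
By \eqref{psi}, the logarithm of this determinant is at most $17\nu kN$. Adding \eqref{tame}, we obtain, for all $\zeta_t\in\X_{t-1}$,
\begin{equation}\label{alltame}
\sum_{t=1}^k\log\det\big(I+\nu^4R_t(\zeta_t)^\top R_t(\zeta_t)\big)\le21\nu kN.
\end{equation}

For $\omega\in S_{k-1}$, let $K_t(\omega)$ be the linear part of the affine map $\xi\mapsto R_t(\xi)\omega$. For $t<k$, we have $\omega\in\ker B_t$, and \eqref{range} reads
\[
\sigma L(\omega)\big(z(t-1)+B_{t-1}\xi\big)=B_tR_t(\xi)\omega .
\]
This affine identity holds on a set of positive measure, hence for all $\xi$. Its linear part is $\sigma L(\omega)B_{t-1}=B_tK_t(\omega)$. By the definition of $R_k$, we also have $\sigma L(\omega)B_{k-1}=\rho K_k(\omega)$. Starting from $B_0=\sqrt\nu I$, we conclude that
\begin{equation}\label{factor}
\sqrt\nu\,\sigma^kL(\omega)^k=\rho\,K_k(\omega)\cdots K_1(\omega)
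\end{equation}
for every $\omega\in S_{k-1}$.

\textit{Step 4: The choice of $\omega$.} Inequality \eqref{alltame} controls $R_t(\xi)\omega$ as a function of $\omega$ for each $\xi$. We need to control it as a function of $\xi$ for one $\omega$ that has a large Laplacian.

Draw $\zeta_1,\dots,\zeta_k$ independently, with $\zeta_t$ distributed as $\gamma$ conditioned on $\X_{t-1}$. Let $\Lambda$ be the symmetric operator on $S_{k-1}$ defined by
\[
\omega^\top\Lambda\omega=\nu^4\sum_{t=1}^k|R_t(\zeta_t)\omega|^2.
\]
By \eqref{subadd}, \eqref{alltame} and eigenvalue interlacing, $\log\det(I+\Lambda)\le21\nu kN$. Given the $\zeta_t$, draw $\omega$ from the centered Gaussian law on $S_{k-1}$ with covariance $(I+\Lambda)^{-1}$. Define
\[
D(\omega):=\prod_{t=1}^k\det\big(I+\nu^4K_t(\omega)^\top K_t(\omega)\big)^{1/2}.
\]
By Lemma~\ref{l:gauss} and \eqref{meas}, the marginal density of $\omega$ with respect to the standard Gaussian law on $S_{k-1}$ satisfies
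\[
\Ex_\zeta\Big[\det(I+\Lambda)^{1/2}e^{-\omega^\top\Lambda\omega/2}\Big]
\le\frac{(2/\nu)^ke^{23\nu kN}}{D(\omega)}.
\]
Multiplying by $D(\omega)$ and integrating gives
\begin{equation}\label{ED}
\Ex D(\omega)\le(2/\nu)^ke^{23\nu kN}.
\end{equation}

We next estimate two moments of $L(\omega)$. Since $1/(1+s)\ge1-\log(1+s)$ for $s\ge0$, and $k\le\Delta$,
\[
\Ex|\omega|^2\ge\dim S_{k-1}-21\nu kN\ge\alpha N\Delta/2.
\]
The off-diagonal entries give $\tr L(\omega)^2\ge2|\omega|^2$. Thus $\Ex\tr L(\omega)^2\ge\alpha N\Delta$.

Given the $\zeta_t$, the vector $\omega$ is centered Gaussian with covariance at most $I$. Since $\tr L(\cdot)^4$ is convex, Jensen's inequality gives $\Ex\tr L(\omega)^4\le\Ex\tr L(g)^4$. Write $L(g)=\sum_eg_eL_e$, where $L_e^2=2L_e$ and $|\sum_eL_e|\le2\Delta$. Wick's formula and $\tr(L_eL_fL_eL_f)\le\tr(L_e^2L_f^2)$ yield
\[
\Ex\tr L(g)^4\le3\tr\Big(\sum_eL_e^2\Big)^2\le48N\Delta^2.
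\]

Let $\phi(\omega)$ be the fraction of the eigenvalues of $L(\omega)$ whose square is at least $\alpha\Delta/2$. The Paley--Zygmund inequality, applied to the square of a uniformly chosen eigenvalue, gives $\Ex\phi\ge\alpha^2/192=2\nu$. Hence $\Pb(\phi\ge\nu)\ge\nu$. By \eqref{ED} and Markov's inequality, there is $\omega\in S_{k-1}$ such that
\[
\phi(\omega)\ge\nu,\qquad D(\omega)\le(2/\nu)^{k+1}e^{23\nu kN}.
\]

\textit{Step 5: Conclusion.} Fix this $\omega$, and let $n:=\lceil\nu N\rceil$. Since $L(\omega)$ is symmetric, $L(\omega)^k$ has $n$ singular values of size at least $(\alpha\Delta/2)^{k/2}$. Multiplying \eqref{factor} by $\nu^{2k}/\rho$ and using \eqref{pin}, we get
\[
\frac{\sqrt\nu}{\rho}\Big(\nu^2\sigma\sqrt{\alpha\Delta/2}\Big)^k
\le D(\omega)^{1/n}\le(2/\nu)^{k+1}e^{23k}.
\]
Since $k\ge1$, this gives $\rho\ge(c\,\nu^5W\sqrt{\alpha\Delta})^k$, and the claim follows from $\nu=\alpha^2/384$.
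\end{proof}

We now turn to the control design. We need a notion of excitation that controls each weight by the error at each agent.

\begin{definition}
Let $0<\theta\le1$. Patterns $p^1,\dots,p^q\in[-1,1]^N$ are \textit{$\theta$-exciting} if
\[
\max_s|L(\omega)p^s|_\infty\ge\theta|\omega|_\infty
\quad\text{for all }\omega\in\R^M.
\]
They are \textit{locally $\theta$-exciting} if, for all $\omega$ and $i$, $\max_s|[L(\omega)p^s]_i|\ge\theta\max_{j\sim i}|\omega_{ij}|$.
\end{definition}

Fix such patterns and an accuracy $0<\varepsilon\le1/4$. Put
\[
\mu:=\frac{32\Delta^2W}{\theta},\qquad
b_s:=\frac{4\Delta}{\varepsilon\theta}\,\mu^{s-1}.
\]
Let the input be
\begin{equation}\label{protocol}
u(t)=\begin{cases}
b_{t+1}p^{t+1},&0\le t<q,\\
0,&t=q,\\
L(\hat w)x(t),&t>q,
\end{cases}
\end{equation}
where $\hat w$ solves the linear program
\begin{equation}\label{estimate}
\min_{\hat w\in\R^M}\ \max_{1\le s\le q}
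|x(s+1)-u(s)+L(\hat w)x(s)|_\infty.
\end{equation}

\begin{proposition}\label{p:prot}
Let Assumption~\ref{a:1} hold, let the patterns be $\theta$-exciting, and let $\bar\eta:=\max_{1\le s\le q}|\eta(s)|_\infty$. Then the protocol \eqref{protocol}--\eqref{estimate} guarantees
\[
\sup_t|x(t)|_\infty\le\mu^q/\varepsilon,\qquad
|w-\hat w|_\infty\le\varepsilon\bar\eta/\Delta,
\]
and $|x(t+1)|_\infty\le\frac12|x(t)|_\infty+|\eta(t)|_\infty$ for $t>q$. If the patterns are locally $\theta$-exciting, the same bounds hold when each agent estimates its own weights from its own row of \eqref{estimate}.
\end{proposition}

\begin{proof}
Let $\delta:=\theta/(4\Delta)$. We claim that
\[
|x(s)-b_sp^s|_\infty\le\delta b_s,\qquad1\le s\le q,
\]
so that $|x(s)|_\infty\le2b_s$. For $s=1$, the left side is at most $1\le\delta b_1$. For $s>1$, by induction and \eqref{rowbound}, it is at most $4\Delta Wb_{s-1}+1\le8\Delta Wb_{s-1}=\delta b_s$. In the same way, $|x(q+1)|_\infty\le8\Delta Wb_q=\mu^q/\varepsilon$.

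The true weights give the value $\bar\eta$ in \eqref{estimate}. Hence $\tilde w:=w-\hat w$ satisfies $|L(\tilde w)x(s)|_\infty\le2\bar\eta$ for $1\le s\le q$, and
\[
\theta|\tilde w|_\infty\le\max_s|L(\tilde w)p^s|_\infty
\le\frac{2\bar\eta}{b_1}+2\Delta\delta|\tilde w|_\infty.
\]
This gives $|\tilde w|_\infty\le\varepsilon\bar\eta/\Delta$. For $t>q$, we have $x(t+1)=-L(\tilde w)x(t)+\eta(t)$. The contraction follows from \eqref{rowbound}, and it preserves the bound $\mu^q/\varepsilon\ge2$. In the local case, the same argument applies to each row separately.
\end{proof}

Thus the edges and their signs are recovered by thresholding whenever the nonzero weights exceed $2\varepsilon/\Delta$ in magnitude. Also, $\limsup|x(t)|_\infty\le2\limsup|\eta(t)|_\infty$. Without disturbances, identification and synchronization are exact after $q+2$ steps.

It remains to find few patterns with $\theta$ independent of $N$. It is not enough that they determine the weights. On a path, for instance, one generic pattern does so, but errors accumulate along the path and $\theta=O(1/N)$. From now on, let $\ell:=\log_2(2\Delta)$.

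\begin{proposition}\label{p:pat}
Every graph has
\begin{itemize}
\item[(a)] $\Delta$ patterns that are locally $\theta$-exciting with $\theta=1/(64\Delta^5)$;
\item[(b)] $24\kappa$ patterns that are $\theta$-exciting with $\theta\ge2^{-C\ell^2}$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\tau:=1/(64\Delta^4)$ and $d\le8\Delta$. Assign to the nodes independent vectors $v_i$, uniform on the unit ball of $\R^d$. Each one-dimensional marginal has density at most $\sqrt d$. So $v_j$ lies within distance $\tau$ of a given affine hyperplane with probability at most $2\tau\sqrt d$.

In each part we exclude one event per node $i$. It depends only on the vectors at $i$ and its neighbors, and has probability at most $2\tau\sqrt d(\Delta+1)$. At most $\Delta^2$ other nodes lie within distance two of $i$, and
\[
2e\tau\sqrt d\,(\Delta+1)(\Delta^2+1)\le1.
\]
By Lemma~\ref{l:lll}, all these events can be avoided simultaneously.

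(a) Take $d=\Delta$. For every $i$, require that each vector in the closed neighborhood of $i$ be at distance at least $\tau$ from the affine hull of the others. Then
\[
\Big|\sum_{j\sim i}\omega_{ij}(v_i-v_j)\Big|\ge\tau\max_{j\sim i}|\omega_{ij}|.
\]
The $\Delta$ coordinates of the $v_i$ are the required patterns, since $\tau/\sqrt\Delta\ge1/(64\Delta^5)$.

(b) Let $J:=\lceil\log_2(4\Delta)\rceil$. We first construct integer heights $h_i$ such that $|h_i-h_j|\le J$ on every edge, and each node $i$ has fewer than $8\kappa$ neighbors $j$ with $h_j\ge h_i$.

Start from $h=0$. While some node $i$ has at least $8\kappa$ such neighbors, or has a neighbor with $h_j>h_i+J$, increase $h_i$ by one. Let $U_a:=\{i:h_i\ge a\}$. Heights only increase, so at every stage and for every $a\ge0$, each node of $U_{a+1}$ has $8\kappa$ neighbors in $U_a$ or one neighbor in $U_{a+1+J}$. The set $U_a$ contains $U_{a+1}$ and spans at most $\kappa|U_a|$ edges. Therefore
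\[
|U_{a+1}|\le\tfrac14|U_a|+\Delta|U_{a+1+J}|.
\]
The finite sum $Z:=\sum_{a\ge1}2^a|U_a|$ then satisfies $Z\le(N+Z)/2+Z/4$, that is, $Z\le2N$. Each step increases the integer $Z$. Hence the process stops, and the final heights have both properties.

Now take $d=8\kappa$. The set $I_i:=\{i\}\cup\{j\sim i:h_j\ge h_i\}$ has at most $d$ elements. For every $i$, require that each $v_j$ with $j\in I_i$ be at distance at least $\tau$ from the linear span of the other vectors indexed by $I_i$.

For each $b\in\{0,1,2\}$, call the intervals $[aJ,(a+2)J)$ with $a\equiv b\pmod3$ the \textit{windows}. Call a node \textit{active} if its height lies in a window. Adjacent active nodes lie in the same window, and every edge has both ends active for some $b$. For each $b$, we define $d$ patterns by assigning $v_i$ to the active nodes and $0$ to the others. This gives $24\kappa$ patterns in total.

Fix $b$ and $\omega$. The responses to these $d$ patterns at an active node $i$ form the vector
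\[
y_i=\Big(\sum_{j\sim i}\omega_{ij}\Big)v_i-\sum_{j\sim i,\ j\text{ active}}\omega_{ij}v_j .
\]
Let $j$ be an active neighbor with $h_j\ge h_i$. Projecting orthogonally to the other vectors indexed by $I_i$ gives
\[
\tau|\omega_{ij}|\le|y_i|+\sum_{l\sim i,\ l\text{ active},\ h_l<h_i}|\omega_{li}|.
\]
The sum is empty at the lowest height of a window. Induction over its $2J$ heights gives $|\omega_{ij}|\le(2\Delta/\tau)^{2J}\max_l|y_l|$ on every edge with active ends. So we may take $\theta=(\tau/(2\Delta))^{2J}/\sqrt{8\kappa}$, which is at least $2^{-C\ell^2}$.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ such that the following holds for the network \eqref{agents} under Assumption~\ref{a:1}. Let the candidate graph $\G$ have degeneracy $\kappa$, maximum degree $\Delta$ and any number of nodes. Write $\Gamma=\Gamma(\G,W)$ and $\ell=\log_2(2\Delta)$. Then
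\begin{gather}
\big(cW\Delta^{-11}\big)^{\lceil\kappa/2\rceil}\le\Gamma\le
\big(2^{C\ell^2}W\big)^{24\kappa},\label{main1}\\
c\,\ell^{-22}\le\frac{\log\Gamma}{\kappa\log(2W)}\le C\ell^2.\label{main2}
\end{gather}
If $\G$ is $\Delta$-regular, then also
\begin{gather}
\big(cW\sqrt\Delta\big)^{\lceil\Delta/4\rceil}\le\Gamma\le
\big(CW\Delta^7\big)^{\Delta},\label{main3}\\
c\le\frac{\log\Gamma}{\Delta\log(2W\Delta)}\le C.\label{main4}
\end{gather}
The upper bounds are achieved by the protocol \eqref{protocol}--\eqref{estimate} with $\varepsilon=1/4$. In \eqref{main3}, once the patterns are assigned, each agent uses only its own state and those of its neighbors.
\end{theorem}

\begin{proof}
Proposition~\ref{p:prot} with $\varepsilon=1/4$ gives
\begin{equation}\label{upper}
\Gamma\le8\big(32\Delta^2W/\theta\big)^q.
\end{equation}
All the upper bounds follow from Proposition~\ref{p:pat}. For the lower bounds, we apply Proposition~\ref{p:low} to subgraphs of $\G$, using $|\Pi x|\le\sqrt N\max_{i,j}|x_i-x_j|$.

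For \eqref{main3}, take the whole graph and $k=\lceil\Delta/4\rceil$, so that $\alpha\ge1/4$. This also gives \eqref{main4} when $W\sqrt\Delta$ exceeds a suitable absolute constant. Otherwise $W$ and $\Delta$ are bounded, and \eqref{main4} follows from \eqref{trivial}.

For \eqref{main1}, take a subgraph $\mathcal H$ of minimum degree $\kappa$. Its numbers of nodes and edges satisfy $\kappa N'/2\le M'\le\kappa N'$. The choice $k=\lceil\kappa/2\rceil$ is allowed and gives $\alpha\ge1/(2\Delta)$.

For \eqref{main2}, we reduce the maximum degree of $\mathcal H$ by a standard sampling argument. Orient $\mathcal H$ with out-degrees at most $\kappa$. The nodes of in-degree at least $\kappa/4$ receive at least $\kappa N'/4$ arcs. Divide them into at most $\ell$ dyadic classes by in-degree. One class $U$, with in-degrees in $[d,2d)$, receives at least $\kappa N'/(4\ell)$ arcs. Then $p:=\kappa/(8d)<1$ and $|U|\le\kappa N'/d=8pN'$.

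Select each node independently with probability $p$, and keep the arcs from selected nodes into $U$. Then discard all arcs into nodes that received more than $\kappa$ of them. Given that an arc is kept, the expected number of other kept arcs with the same head is at most $\kappa/4$. So it is discarded with probability at most $1/4$.

The remaining graph, on $U$ and the selected nodes, has degrees at most $2\kappa$. In expectation it has at most $9pN'$ nodes and at least $3p\kappa N'/(16\ell)$ edges. For some outcome, its ratio $\beta$ of edges to nodes is therefore at least $\kappa/(48\ell)$. Apply Proposition~\ref{p:low} to it, with the degree bound $2\kappa$ and $k=\lceil\beta/2\rceil$. Then $\alpha\ge\beta/(4\kappa)\ge1/(192\ell)$, and
\[
\Gamma\ge\big(cW\sqrt\kappa\,\ell^{-11}\big)^k,\qquad k\ge\kappa/(96\ell).
\]
If $\kappa\ge C\ell^{22}$ for a large enough $C$, the base is at least $2W$, and \eqref{main2} follows. Otherwise it follows from \eqref{trivial}.
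\end{proof}

The protocol excites the network before any error is observed. This differs from the error-driven excitation used in \cite{source}, and from the optimal scalar controller of \cite{ho}, which does not probe at all. For controllers based on neighboring states, the difference is essential. Call a controller for \eqref{sys} \textit{locally triggered} if $u_i(t)=0$ whenever the states of $i$ and its neighbors have been zero up to and including time $t$.

\begin{proposition}\label{p:quiet}
Let $\G$ be connected, with diameter $m$. For every locally triggered controller, some admissible pair produces a disagreement of at least $W^{m-1}$.
\end{proposition}

\begin{proof}
Let $i_0,\dots,i_m$ be a shortest path between two nodes at distance $m$. Give its edges weights $\pm W$ and all other edges weight zero. Let $\eta_{i_0}(0)=1$ be the only nonzero disturbance, so that $x_{i_0}(1)=1$. By induction, every node at distance at least $t$ from $i_0$ has state zero up to time $t$. Hence the weight of the edge $i_{t-1}i_t$ does not affect the history up to time $t$, and
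\[
x_{i_t}(t+1)=w_{i_{t-1}i_t}\,x_{i_{t-1}}(t)+u_{i_t}(t).
\]
Choosing the signs successively gives $|x_{i_t}(t+1)|\ge W^t$. At time $m$, we have $|x_{i_{m-1}}(m)|\ge W^{m-1}$ and $x_{i_m}(m)=0$.
\end{proof}

\section{Example}
We construct arbitrarily large lattices on which the lower exponent in \eqref{main1} is attained. Fix $q\ge2$ and $m\ge1$. Place one black and one white node at each point of the torus $\mathbb Z_{qm}^q$, whose coordinates are indexed by $\mathbb Z_q$. Let $j(a):=\sum_ia_i\bmod q$. Join the black node at $a$ by \textit{axial} edges to the white nodes at $a+se_{j(a)}$ for $0\le s<q$. Join it by \textit{transverse} edges to the white nodes at $a+e_i$ for $i\ne j(a)$.

Each white node has one axial edge in each of the $q$ directions, and $q-1$ transverse edges. The graph is therefore regular, with $\kappa=\Delta=2q-1$. For $q=2$, it is the honeycomb lattice on a torus.

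Let the pattern $p^i$ take the value $(a_i\bmod q)/q$ at the nodes at $a$, except that it takes the value $-1/q$ at the black nodes with $j(a)=i$. Every nonzero difference along an edge has magnitude in $[1/q,1]$. Put $y:=\max_i|L(\omega)p^i|_\infty$.

At the black node at $a$, a pattern $p^i$ with $i\ne j(a)$ varies only along the transverse edge in direction $i$. Hence all transverse entries of $\omega$ are at most $qy$ in magnitude. At a white node, $p^j$ varies along the axial edge in direction $j$ and along no other axial edge. Hence all axial entries are at most $q\big(y+(q-1)qy\big)\le q^3y$ in magnitude. These $q$ patterns are thus $q^{-3}$-exciting, and \eqref{main1} and \eqref{upper} give
\[
\big(cW\Delta^{-11}\big)^{(\Delta+1)/2}\le\Gamma\le
\big(CW\Delta^{5}\big)^{(\Delta+1)/2}.
\]
So the exponent $\lceil\kappa/2\rceil$ cannot be increased for any odd $\kappa\ge3$. On these honeycomb lattices, $cW^2\le\Gamma\le CW^2$ for all sizes. For $W>1$, Proposition~\ref{p:quiet} shows that every locally triggered controller has instead a worst-case peak exponential in $\sqrt N$.

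\section{CONCLUSIONS}
We bounded, uniformly in the number of agents, the transient needed to identify and synchronize a fully actuated and measured discrete-time signed network with bounded weights. Its logarithm is determined by the degeneracy of the candidate graph and the weight bound, up to factors polylogarithmic in the maximum degree. On regular graphs we determined it up to an absolute constant. To this precision, identifying the network costs no more than keeping it synchronized. The lower bounds concern deterministic controllers, and the constants were not optimized. It remains open to remove the polylogarithmic factors on irregular graphs, and to treat directed interactions and randomized controllers that may fail with a small probability.

\end{document}
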